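# A One-Third Rule for Certifying Bearing Rigidity on Expander Graphs, with Application to Communication-Free Formation Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bearing-only tracking of maneuvering leaders relies on a rigidity margin, a global quantity that agents cannot compute from their own bearings. We show that local tests guarantee this margin when the undirected sensing graph is a sufficiently good expander. The results hold in every dimension $d\ge2$ and need no genericity. Let $\varepsilon$ be the largest nontrivial absolute eigenvalue of the random walk on the graph. First, rigidity can be lost only if some agent is collinear with at least a fraction $1-7\varepsilon$ of its neighbors. Second, suppose that every agent sees at least a fraction $1/3+\sigma$ of its neighbors at an angle of at least $\arcsin\sigma$ from each line through it, where $0<\sigma\le1/3$ and $\varepsilon\le\sigma/(5(d+1)(d+2))$. Then the normalized margin, modulo translation and scaling, is bounded below in $\ell_1$ and $\ell_2$ by a constant depending only on $\sigma$. The fraction $1/3$ is optimal. As an application, Euler–Lagrange point agents that measure bearings, bearing rates, and their own velocities track such formations globally and exactly without communication. The gains are independent of the number of agents, given known model and maneuver bounds and a fixed positive share of dispersed leaders. The margin constant is very conservative, and collision avoidance is not addressed.

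**Index Terms**—Bearing rigidity, bearing-only formation, Euler–Lagrange systems, expander graphs, rigidity margin.

## I. Introduction

Bearing rigidity decides whether inter-agent directions fix the shape of a formation [3]. Positive definiteness of the follower block $\mathcal B_{ff}$ of the bearing Laplacian decides whether the leaders fix the followers [4]. For leaders with constant velocity, it suffices to have this property at the target [5].

For accelerating leaders, existing designs use rigidity at the *current* configuration to turn bearing rates into damping. A margin along the trajectory is assumed in [6]. Song, Liu, and Feng [1] secure one by confining an Euler–Lagrange (EL) formation to an ellipsoid around its target. They obtain local practical tracking with a gain that grows at least as $\sqrt{n_f}$ on graphs of bounded degree, where $n_f$ is the number of followers.

Rigidity maintenance schemes such as [7] rely on communication. The closest communication-free result is [2], which treats planar graphs containing a Henneberg-type subgraph. Each follower checks the angle between its two predecessors, and maintaining these angles gives global practical tracking for double integrators. The certified margin comes from a recursion along the ordering and deteriorates with its depth.

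Expanders are known to be generically rigid [8] and, in suitable constructions, to admit placements with a uniform spectral margin [9]. A moving formation, however, need not stay generic or well placed. Statements about all placements exist for distances on the line [10] and for rigid parts of dense planar frameworks [11]. An $\ell_1$ rigidity estimate underlies [12], where it is derived from an abundance of triangles.

We ask whether local observations can certify, at an arbitrary configuration, a margin that does not decay with the size of the team. There are three difficulties.

- (C1) A sparse graph may have no short cycles, and hence no small rigid pieces from which to propagate rigidity.
- (C2) The configuration may depend on the graph and involve widely different length scales. Concentration inequalities and incoherence assumptions, as in [13], are then unavailable.
- (C3) Bearing-rate friction acts through an $\ell_1$ margin. Estimating it by an eigenvalue loses a factor $\sqrt{n_f}$.

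Table I compares the closest results. Our contributions are as follows.

1\) We prove that singular configurations of expanders are visible to a single agent (Theorem 1). In particular, for fixed $k\ge200$, almost every $k$-regular graph is bearing rigid at *every* configuration with no three collinear agents.

2\) Our main result is that, under the spectral condition above, a one-third rule certifies a size-independent margin in both $\ell_1$ and $\ell_2$ (Theorem 2). No smaller fraction suffices, even on complete graphs (Proposition 1). The main tool is a mixing inequality for low-rank kernels that needs no incoherence (Lemma 2). It uses a regularized form of Forster's isotropic position [14], which has previously been combined with spectral gaps to bound sign rank [15].

3\) For targets that obey the rule and have leader share bounded below, we obtain global exact tracking for EL followers with known bounds (Theorem 3). The gains, inputs, and integrated mean error are bounded independently of the team size. The target may translate, rescale, and change shape.

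**Table I. Communication-free guarantees of rigidity**

| Work | Graph | Certified configurations | Margin |
|---|---|---|---|
| [1] | Localizable at the target | Ellipsoid around the target | $\ell_2$, computed centrally |
| [2] | Henneberg type, $d=2$ | Local angle test | $\ell_2$, decays with depth |
| This work | Expander, $d\ge2$ | Local one-third test | $\ell_1$ and $\ell_2$, optimal order in team size |

Section II formulates the problem, Section III proves the main results, Section IV gives examples, and Section V concludes.

*Notation:* $|\cdot|$ is the Euclidean or spectral norm, $\mathbf 1_A$ is an indicator, and $\operatorname{dir}(a)=a/|a|$. For a unit vector $w$, $P_w=I-ww^T$. The vector $a\wedge b$ has entries $a_sb_t-a_tb_s$ for $s<t$, so that
$$\langle a\wedge b,a'\wedge b'\rangle=(a^Ta')(b^Tb')-(a^Tb')(b^Ta').\tag{1}$$

## II. Preliminaries and Problem Statement

### A. Model and Dynamics

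There are $n$ agents with positions $p_i\in\mathbb R^d$, $d\ge2$. A proper subset $\mathcal L$ consists of leaders. Each follower obeys
$$M_i(p_i)\ddot p_i+C_i(p_i,\dot p_i)\dot p_i+G_i(p_i)=u_i,\tag{2}$$
with continuously differentiable coefficients.

**Property 1.** The matrix $\dot M_i-2C_i$ is skew symmetric, $0\prec m_1I\preceq M_i\preceq m_2I$, $|C_i|\le c_1|\dot p_i|$, and $|G_i|\le c_2$. The controller knows only $m_2,c_1,c_2$.

### B. Graph Theory and Formation Configuration

The sensing graph is simple, undirected, and connected, with $m$ edges, neighbor sets $\mathcal N_i$, and degrees $k_i$. Put $\pi_i=k_i/(2m)$ and $\pi(A)=\sum_{i\in A}\pi_i$. Averages over agents, edges, and all pairs are
$$\mathbb Ef=\sum_i\pi_if_i,\qquad \mathbb E_{\mathcal E}F=\frac1{2m}\sum_i\sum_{j\in\mathcal N_i}F_{ij},\qquad \mathbb E_\times F=\sum_{i,j}\pi_i\pi_jF_{ij}.$$
We write $\|f\|_q=(\mathbb E|f|^q)^{1/q}$, and always take $q\in[1,2]$.

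A *configuration* is any $p$ in which neighbors have distinct positions. Let $e_{ij}=p_j-p_i$, $g_{ij}=e_{ij}/|e_{ij}|$, and $P_{ij}=P_{g_{ij}}$. The *strain* of a vector field $v=(v_i)$ is
$$S_q(v)=(\mathbb E_{\mathcal E}\,r_{ij}^q)^{1/q},\qquad r_{ij}=|P_{ij}(v_j-v_i)|.$$
It satisfies $S_q(v)\le2\|v\|_q$. It is unchanged when a *trivial motion*, that is, an element of
$$\mathcal T=\{(c+sp_i)_i:\ c\in\mathbb R^d,\ s\in\mathbb R\},$$
is added to $v$. The configuration is *infinitesimally bearing rigid* if only trivial motions have zero strain.

The *anchored margin* and the *leader share* are
$$\mu_q(p)=\min_{v\ne0,\ v|_{\mathcal L}=0}\frac{S_q(v)}{\|v\|_q},\qquad \Lambda_q(p)=\min_{0\ne z\in\mathcal T}\frac{\|\mathbf 1_{\mathcal L}z\|_q}{\|z\|_q}.$$
The leader share is positive as soon as two leaders have distinct positions. The bearing Laplacian satisfies $v^T\mathcal Bv=mS_2(v)^2$. Hence $\lambda_{\min}(\mathcal B_{ff})=k\mu_2^2/2$ on a $k$-regular graph.

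### C. Spectral Expansion

The operator $(Wf)_i=k_i^{-1}\sum_{j\in\mathcal N_i}f_j$ is self-adjoint on $L^2(\pi)$. Let $\varepsilon$ be its norm on functions of zero mean.

**Lemma 1 (Expander mixing; see [16]).**

(i) For $f,f'$ with values in a Euclidean space,
$$|(\mathbb E_{\mathcal E}-\mathbb E_\times)\langle f_i,f'_j\rangle|\le\varepsilon\|f-\mathbb Ef\|_2\|f'-\mathbb Ef'\|_2\le\varepsilon\|f\|_2\|f'\|_2.$$

(ii) For $A\neq\emptyset$, the $\pi$-average of $W\mathbf 1_A$ over $A$ differs from $\pi(A)$ by at most $\varepsilon(1-\pi(A))$.

(iii) For $s>0$, $\pi\{|W\mathbf 1_A-\pi(A)|\ge s\}\le\varepsilon^2\pi(A)(1-\pi(A))/s^2$.

Part (i) is the Cauchy–Schwarz inequality, (ii) is its case $f=f'=\mathbf 1_A$, and (iii) is Chebyshev's inequality.

### D. Problem Statement

Fix $\sigma\in(0,1/3]$.

**Definition 1 (One-third test).** Agent $i$ *passes the $\sigma$-test* if, for every unit vector $w$,
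$$\#\{j\in\mathcal N_i:\ |P_{ij}w|\ge\sigma\}\ge(\tfrac13+\sigma)k_i.$$
A configuration is *$\sigma$-certified* if all agents, including the leaders, pass.

The test uses only the agent's current bearings. It needs no ranges, neighbor labels, or common frame.

**Assumption 1.** $\varepsilon\le\sigma/(10D)$, where $D=(d+1)(d+2)/2$. In particular, $\varepsilon\le\sigma/60$.

The next assumption is used only for tracking.

**Assumption 2.** The target $p^*(t)$ is twice continuously differentiable, and the leaders follow it. At all times it is $\sigma$-certified, and
$$\Lambda_1(p^*)\ge\Lambda,\qquad|\dot p_i^*|\le\delta_v,\qquad|\ddot p_i^*|\le\delta_a,\qquad|e^*_{ij}|\ge\ell\ \text{ on edges},$$
for known positive constants $\Lambda,\delta_v,\delta_a,\ell$.

*Problem:* Bound the margin of every $\sigma$-certified configuration independently of $n$. Then track $p^*$ with gains independent of $n$. Follower $i$ may use its own velocity and $g_{ij},\dot g_{ij},g^*_{ij},\dot g^*_{ij}$ for $j\in\mathcal N_i$, expressed in a common frame.

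**Remark 1.** The desired bearings do not reveal the translation or scale of the target. They are constant if its shape is constant, as in [1].

## III. Main Results

### A. Local Certificates of Rigidity

For *all* pairs $i,j$, define
$$R_{ij}=(p_j-p_i)\wedge(v_j-v_i)=(p_i\wedge v_i+p_j\wedge v_j)-(p_i\wedge v_j+p_j\wedge v_i).\tag{3}$$
On edges, $|R_{ij}|=|e_{ij}|r_{ij}$. Each entry of $R_{ij}$ is a symmetric bilinear form in the Plücker vectors $a_i$ and $a_j$, where
$$a_i=(1,p_i,v_i,p_i\wedge v_i)\in\mathbb R^D.\tag{4}$$

The first lemma transfers estimates on such forms from edges to all pairs, after discarding a small amount of weight.

**Lemma 2 (Reweighted mixing).** Let $a_i\in\mathbb R^N$ be arbitrary, let $Q_1,\dots,Q_L$ be symmetric matrices, and put $F_{ij}=\sum_l(a_i^TQ_la_j)^2$. For every $\kappa>\varepsilon$, there are weights $\omega_i\in[0,1]$ such that $\mathbb E(1-\omega)\le\kappa N$ and
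$$(1-\varepsilon/\kappa)\,\mathbb E_\times\,\omega_i\omega_jF_{ij}\le\mathbb E_{\mathcal E}\,\omega_i\omega_jF_{ij}.$$

*Proof:* See Appendix I.

The second lemma says that a field of small strain cannot concentrate on few agents. Put $h=\sigma^2/10$.

**Lemma 3 (Delocalization).** Let Assumption 1 hold, and let $p$ be $\sigma$-certified. If $\|v\|_q\ge1$ and $S_q(v)\le\sigma^3/500$, then $\pi\{|v|>h\}>1/3$.

*Proof:* See Appendix II.

**Theorem 1.** On any connected graph, if a configuration is not infinitesimally bearing rigid, then some line through some agent $i$ contains at least $(1-7\varepsilon)k_i$ of its neighbors.

*Proof:* We may assume $\varepsilon<1/7$. Let $v\notin\mathcal T$ have zero strain. A generic linear map $\mathbb R^d\to\mathbb R^2$, applied to $p$ and $v$, preserves which of the finitely many $R_{ij}$ are zero.

Apply Lemma 2 to the planar vectors (4), for which $N=6$. Since $R_{ij}=0$ on edges, it vanishes on all pairs in the support of $\omega$. There are finitely many possible supports, so letting $\kappa\downarrow\varepsilon$ gives a set $A$ with
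$$\pi(A)\ge1-6\varepsilon,\qquad R_{ij}=0\quad(i,j\in A).$$

If $A$ lies on a line, Lemma 1(ii) gives $i\in A$ with $(W\mathbf 1_A)_i\ge1-6\varepsilon-6\varepsilon^2\ge1-7\varepsilon$, as required.

Otherwise $A$ contains three noncollinear agents. On their triangle, $v_j-v_i=s_{ij}(p_j-p_i)$ for some scalars $s_{ij}$. Summing around the triangle shows that these scalars agree. After subtracting a trivial motion, $v$ therefore vanishes at the three vertices. For any other $i\in A$, the vector $v_i$ is then parallel to two independent vectors. Hence $v=0$ on $A$.

The set $B=\{v\ne0\}$ is nonempty and has weight at most $6\varepsilon$. By Lemma 1(ii), some $i\in B$ has at most $7\varepsilon k_i$ neighbors in $B$. Every other neighbor $j$ satisfies $P_{ij}v_i=0$, and so lies on $p_i+\mathbb Rv_i$. ∎

Conversely, a follower that is collinear with all its neighbors makes $\mathcal B_{ff}$ singular on any graph.

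**Theorem 2 (One-third rule).** Under Assumption 1, every $\sigma$-certified configuration satisfies
$$S_q(v)\ge c_\sigma\min_{z\in\mathcal T}\|v-z\|_q,\qquad c_\sigma=10^{-24}\sigma^{21},\tag{5}$$
for all $v$ and all $q\in[1,2]$.

*Proof:* Set
$$H=64/\sigma,\qquad\tau=h^2/(6H),\qquad\rho=\sigma^2\tau/192.$$
Direct substitution gives $c_\sigma\le\rho^2h^2/(240H^3)$.

Translate and scale $p$ so that $\mathbb Ep=0$ and $\|p\|_2=1$. If (5) fails, there is a field with
$$\|v\|_q=\min_{z\in\mathcal T}\|v-z\|_q=1,\qquad S_1(v)\le S_q(v)<c_\sigma.$$
Lemma 3 applies to every $v-z$. With exponent $2$, it also applies to every field $p-c$, which has zero strain. Thus
$$\pi\{|v-z|>h\}>\tfrac13\quad(z\in\mathcal T),\qquad\pi\{|p-c|>h\}>\tfrac13\quad(c\in\mathbb R^d).\tag{6}$$
We derive a contradiction to (6) in four steps.

*Step 1: Passing to all pairs.* Let $K=\{i:|p_i|^2\le H,\ |v_i|\le H\}$. Markov's inequality gives $\pi(K^c)\le\sigma/32$.

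Apply Lemma 2 with $\kappa=\sigma/(8D)$, using (4) on $K$ and $a_i=0$ elsewhere. Then $1-\varepsilon/\kappa\ge1/5$. Put $\theta_i=\pi_i\omega_i\mathbf 1_K(i)$. Edges within $K$ have $|e_{ij}|^2\le4H$ and $r_{ij}\le2H$. Therefore
$$\sum_i(\pi_i-\theta_i)\le\frac{5\sigma}{32},\qquad\sum_{i,j}\theta_i\theta_j|R_{ij}|^2\le40H^2c_\sigma.\tag{7}$$

*Step 2: Positions and velocities lie near one axis.* Let $\bar p$ be $p$ minus its $\theta$-barycenter. Let $\bar v$ be $v$ minus a trivial motion closest to it in $L^2(\theta)$. These substitutions do not change $R_{ij}$ or $r_{ij}$, and
$$\sum_i\theta_i\bar p_i=\sum_i\theta_i\bar v_i=0,\qquad\sum_i\theta_i\bar p_i^T\bar v_i=0.$$
By the first two relations, the two brackets in (3), written for $\bar p,\bar v$, are orthogonal in $L^2(\theta\otimes\theta)$. By (1) and the third relation,
$$\sum_{i,j}\theta_i\theta_j\langle\bar p_i\wedge\bar v_j,\bar p_j\wedge\bar v_i\rangle=\Big\|\sum_i\theta_i\bar p_i\bar v_i^T\Big\|_F^2\ge0.$$
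With $\Gamma=\sum_i\theta_i\bar p_i\bar p_i^T$, it follows that
$$\sum_j\theta_j\bar v_j^T\big((\operatorname{tr}\Gamma)I-\Gamma\big)\bar v_j=\sum_{i,j}\theta_i\theta_j|\bar p_i\wedge\bar v_j|^2\le20H^2c_\sigma.\tag{8}$$

Let $w$ be a top unit eigenvector of $\Gamma$. The smallest eigenvalue of $(\operatorname{tr}\Gamma)I-\Gamma$ is $\sum_i\theta_i|P_w\bar p_i|^2$. Its eigenvalues on $w^\perp$ are at least $\operatorname{tr}\Gamma/2$. By (6) and (7), both $\operatorname{tr}\Gamma$ and $\sum_j\theta_j|\bar v_j|^2$ are at least $h^2/4$. Using each eigenvalue bound in (8) and adding the results gives
$$\sum_i\theta_i\big(|P_w\bar p_i|^2+|P_w\bar v_i|^2\big)\le\frac{(80+160)H^2c_\sigma}{h^2}\le\frac{\rho^2}H.$$
Moreover, $\sum_i\theta_i|\bar v_i|^2\le\sum_i\theta_i|v_i|^2\le H$. Hence the set
$$Z=\{i:\ |P_w\bar p_i|\le\rho,\ |P_w\bar v_i|\le\rho,\ |\bar v_i|\le H\}$$
satisfies $\pi(Z^c)\le5\sigma/32+2/H=3\sigma/16$.

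*Step 3: Most agents fall into at most two clusters.* Put $X_i=w^T\bar p_i$ and $Y_i=w^T\bar v_i$. Call an edge *short* if both ends lie in $Z$, $|P_{ij}w|\ge\sigma$, and $r_{ij}\le\rho$. Apply $P_{ij}$ to the decompositions of $\bar p_j-\bar p_i$ and $\bar v_j-\bar v_i$ along $w$ and $w^\perp$. On a short edge, this yields
$$\sigma|X_j-X_i|\le2\rho,\qquad\sigma|Y_j-Y_i|\le3\rho.$$

Partition the $(X,Y)$-plane by a randomly shifted square grid of side $\tau$. The ends of a short edge are separated with probability at most $6\rho/(\sigma\tau)=\sigma/32$. Fix a shift for which at most a fraction $\sigma/32$ of all edges are short and separated.

The grid partitions $Z$ into classes. Call a class *heavy* if its $\pi$-weight exceeds $1/3$, and let $A$ be the union of the other classes. By the $\sigma$-test, the ordered edges $(i,j)$ with $i\in A$ and $|P_{ij}w|\ge\sigma$ form at least a fraction $(1/3+\sigma)\pi(A)$ of all ordered edges. Each belongs to one of four groups:

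- edges with $j\notin Z$, a fraction at most $3\sigma/16$;
- edges with $r_{ij}>\rho$, a fraction at most $c_\sigma/\rho\le\sigma/32$;
- short separated edges, a fraction at most $\sigma/32$;
- edges inside a class that is not heavy, a fraction at most $(1/3+\varepsilon)\pi(A)$ by Lemma 1(ii).

Thus $(\sigma-\varepsilon)\pi(A)\le\sigma/4$, and
$$\pi(A)+\pi(Z^c)\le\tfrac{15}{59}+\tfrac1{16}<\tfrac13.$$
The heavy classes therefore carry weight greater than $2/3$. There are at most two of them.

*Step 4: Two clusters move trivially.* If all $X$-values in the heavy classes lay in an interval of length $h$, their positions would lie in a ball of radius $h/2+\rho\le h$. This contradicts (6). Since $\tau<h$, there are thus two heavy classes, with respective members $a,b$ such that $|X_a-X_b|>h$.

Let $s=(Y_b-Y_a)/(X_b-X_a)$, so that $|s|\le2H/h$. Define the trivial motion
$$z_i=Y_aw+s(\bar p_i-X_aw)=Y_bw+s(\bar p_i-X_bw).$$
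On either heavy class,
$$|\bar v_i-z_i|\le(1+|s|)(\tau+\rho)\le(3H/h)(2\tau)=h.$$
Since $\bar v-z$ differs from $v$ by a trivial motion, this contradicts (6). ∎

**Corollary 1.** Under Assumption 1, every $\sigma$-certified configuration and every leader set satisfy
$$\tfrac12c_\sigma\Lambda_q\le\mu_q\le4\Lambda_q.\tag{9}$$

*Proof:* Let $v$ vanish on $\mathcal L$, and let $z\in\mathcal T$ be closest to $v$. Then $\Lambda_q\|z\|_q\le\|\mathbf 1_{\mathcal L}(z-v)\|_q\le\|v-z\|_q$. Hence $\Lambda_q\|v\|_q\le2\|v-z\|_q$, and (5) gives the lower bound.

Since $\mu_q\le2$, the upper bound needs proof only when $\Lambda_q<1/2$. Take $z$ of norm one attaining $\Lambda_q$, and put $v=z-\mathbf 1_{\mathcal L}z$. Then $\|v\|_q\ge1/2$ and $S_q(v)=S_q(\mathbf 1_{\mathcal L}z)\le2\Lambda_q$. ∎

**Remark 2.** The upper bound holds on every graph, so the certified margin has optimal order. The case $q=1$ is the one needed by the damping mechanism of [1]. For a velocity error $v$, that mechanism dissipates at least $\gamma\sum_{\text{edges}}r_{ij}$, while the leader acceleration injects at most $\delta_a\sum_i|v_i|$. On a $k$-regular graph, dissipation dominates whenever $\gamma k\mu_1>2\delta_a$, with no factor $\sqrt{n_f}$.

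### B. Formation Tracking Control for EL Followers

Let $\mu=c_\sigma\Lambda/4$. Choose $k_v>0$ large enough to satisfy the first condition below, and define the other constants by
$$\mu^2\ell k_v^2\ge128\delta,\quad\delta=\delta_a+k_v\delta_v,\quad\gamma=\frac{2\delta}\mu,\quad k_p=\frac{8\gamma}\mu,\quad\bar\eta=\frac{k_p+\gamma}{k_v}.\tag{10}$$
None of them depends on $n$. With $P^*_{ij}=P_{g^*_{ij}}$, the control law is
$$\begin{aligned}
u_i&=-\big(2m_2k_v\bar\eta+c_1\bar\eta|\dot p_i|+c_2+1\big)\operatorname{dir}(\dot p_i-\eta_i),\\
\dot\eta_i&=-k_v\eta_i+\frac1{k_i}\sum_{j\in\mathcal N_i}(k_p\alpha_{ij}+\gamma\beta_{ij}),\qquad\eta_i(0)=0,\\
\alpha_{ij}&=\operatorname{dir}(P^*_{ij}g_{ij}),\qquad\beta_{ij}=\operatorname{dir}\big(P^*_{ij}(\dot g_{ij}-\dot g^*_{ij})\big).
\end{aligned}\tag{11}$$
The auxiliary velocity and the bearing-rate friction are adapted from [1]. The $\alpha$-term descends the unsquared cost of [12], and the two terms are combined as in the twisting algorithm [17].

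We interpret (11) as a differential inclusion. The value $\operatorname{dir}(0)$ is any vector in the closed unit ball, as are $\alpha_{ij}$ and $\beta_{ij}$ when $p_i=p_j$. In all cases, $\alpha_{ij}=-\alpha_{ji}$ and $\beta_{ij}=-\beta_{ji}$ lie in the range of $P^*_{ij}$. This inclusion is upper semicontinuous with compact convex values. It therefore has solutions, which include all Filippov solutions. Agents are points and may pass through one another.

### C. Stability Analysis

**Theorem 3.** Let Property 1, Assumptions 1–2, and (10) hold. For all initial follower positions and velocities, every maximal solution of (2) and (11) exists for all $t\ge0$ and satisfies $p=p^*$ after a finite time, which may depend on $n$.

If $|p_i(0)-p_i^*(0)|\le R_0$ and $|\dot p_i(0)|\le R_0$ for all followers, then
$$\sup_{i,t}|u_i(t)|+\int_0^\infty\big(\|p-p^*\|_1+\|\dot p-\dot p^*\|_1\big)\,dt\le C.\tag{12}$$
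Here $C$ depends only on $R_0$, the gains, and the constants in Property 1 and Assumption 2.

*Proof:* By (11), $|\eta_i|\le\bar\eta$ and $|\dot\eta_i|\le2k_v\bar\eta$. For $\xi_i=\dot p_i-\eta_i$, Property 1 gives
$$\frac d{dt}\tfrac12\xi_i^TM_i\xi_i=\xi_i^T(u_i-M_i\dot\eta_i-C_i\eta_i-G_i)\le-|\xi_i|.$$
Hence $|\xi_i|\le\sqrt{m_2/m_1}R_0$ at all times, and $\xi_i=0$ for $t\ge t_0=m_2R_0$. This proves global existence and the input bound. It also bounds each agent's error on $[0,t_0]$ independently of $n$.

Now let $t\ge t_0$. All speeds are at most $\bar\eta$, because $\delta_v\le\bar\eta$. Put $x=p-p^*$, $y=\dot x$, and $s=y+k_vx$. These fields vanish on $\mathcal L$. Let $\alpha_i,\beta_i$ be the averages of $\alpha_{ij},\beta_{ij}$ over $j\in\mathcal N_i$. For followers,
$$\dot s_i=k_p\alpha_i+\gamma\beta_i-(\ddot p_i^*+k_v\dot p_i^*),\tag{13}$$
where the last term has norm at most $\delta$.

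Write $\Delta x=x_j-x_i$ and $\langle f,f'\rangle_\pi=\mathbb Ef^Tf'$. Antisymmetry gives $\langle f,\alpha\rangle_\pi=-\frac12\mathbb E_{\mathcal E}\,\alpha_{ij}^T\Delta f$, and likewise for $\beta$. Define
$$U=\tfrac12\mathbb E_{\mathcal E}|P^*_{ij}\Delta x|,\qquad V=k_pU+\tfrac12\|s\|_2^2.$$
Since $P^*_{ij}e_{ij}=P^*_{ij}\Delta x$, Corollary 1 at $p^*(t)$ yields
$$\mu\|x\|_1\le U=-\langle x,\alpha\rangle_\pi\le\|x\|_1.\tag{14}$$
The derivative of $P^*_{ij}\Delta x$ vanishes almost everywhere on its zero set, and $|\dot P^*_{ij}|\le2\delta_v/\ell$. Therefore, almost everywhere,
$$\dot U\le-\langle y,\alpha\rangle_\pi+(2\delta_v/\ell)\|x\|_1.\tag{15}$$

For the friction term, omit the edge indices. If $e\ne0$, then
$$|e|P^*(\dot g-\dot g^*)=P^*\Delta y+\zeta,\qquad\zeta=P^*\Big[(P_g-P^*)\dot e+\Big(1-\frac{|e|}{|e^*|}\Big)\dot e^*\Big].$$
Since $|P_g-P^*|=|P_gg^*|\le|\Delta x|/\ell$, we have $|\zeta|\le4\bar\eta|\Delta x|/\ell$. If $e=0$, then $|\Delta x|\ge\ell$, and $\zeta=-P^*\Delta y$ obeys the same bound. In both cases, $\beta^T\Delta y\ge|P^*\Delta y|-2|\zeta|$. Corollary 1 gives
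$$\langle y,\beta\rangle_\pi\le-\mu\|y\|_1+(8\bar\eta/\ell)\|x\|_1.\tag{16}$$

Combining (13)–(16), we obtain
$$\dot V\le-(\gamma\mu-\delta)\|y\|_1-\Big[8k_v\gamma-\frac{2k_p\delta_v}\ell-\frac{8\gamma\bar\eta}\ell-k_v(\gamma+\delta)\Big]\|x\|_1.$$
Condition (10) implies $k_v\ge8\delta_v/(\mu\ell)$, $\bar\eta\le32\delta/(\mu^2k_v)\le k_v\ell/4$, and $\delta\le\gamma$. Each subtracted term in the bracket is therefore at most $2k_v\gamma$, and
$$\dot V\le-\delta\|y\|_1-2k_v\gamma\|x\|_1.\tag{17}$$
As $V(t_0)$ is bounded independently of $n$, integration proves (12). The functions $x$ and $y$ are Lipschitz and integrable on $[t_0,\infty)$, so they tend to zero.

For finite-time convergence, we add a cross term, as is standard for twisting controllers. Let $J=\langle x,y\rangle_\pi+\frac{k_v}2\|x\|_2^2$. By (13) and (14),
$$\dot J=\|y\|_2^2+\langle x,\dot s\rangle_\pi\le\|y\|_2^2-\gamma\|x\|_1.$$
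For fixed $n$ and near the origin, $V$ is comparable to $\|x\|_1+\|y\|_2^2$. Also $|J|=O(V^{3/2})$ and $\|y\|_2^2=O(V^{1/2}\|y\|_1)$.

Thus, for small $\vartheta>0$, the function $\Psi=V^{3/2}+\vartheta J$ is comparable to $V^{3/2}$. By (17), it satisfies $\dot\Psi\le-c\Psi^{2/3}$ for some $c>0$, and so reaches zero in finite time. ∎

**Remark 3.** The transient need not be certified. Since $\Lambda_1\le\pi(\mathcal L)$, keeping $\Lambda$ fixed as $n$ grows requires a fixed, though arbitrarily small, weighted fraction of leaders. By (9), any size-independent anchored margin requires this. Theorems 1 and 2 need no leaders.

## IV. Examples

### A. Case 1: The Fraction One Third Is Optimal

**Proposition 1.** For every $b<1/3$, there is $\sigma>0$ with the following property. On arbitrarily large complete graphs, there are configurations in which every agent has at least $bk_i$ neighbors with $|P_{ij}w|\ge\sigma$ for each unit $w$, yet the best constant in (5) is arbitrarily small.

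*Proof:* Take $n=3N$, so that $\varepsilon=1/(n-1)$. Place the agents on three regular $N$-gons of radius $\varrho$, centered at $-w_0$, $0$, and $w_0$, where $|w_0|=1$.

The lines from a vertex to the other vertices of its polygon are spaced by the angle $180^\circ/N$. At most $1+\sigma N$ of them satisfy $|P_{ij}w|<\sigma$ for a given $w$. This gives the required fraction for small $\sigma$ and large $N$.

Let $v=w_0$ on the middle polygon and $v=0$ elsewhere. Then $S_q(v)\to0$ as $\varrho\to0$. The second difference of the three polygon means is $-2w_0$ for $v$, and zero for every $z\in\mathcal T$. Hence $\|v-z\|_q\ge\|v-z\|_1\ge1/3$. ∎

### B. Case 2: Moderate Expansion Is Not Enough

Index the agents by $(a,b)\in\{1,\dots,N\}^2$, and join those that share a coordinate. For $N\ge4$, this graph has $\varepsilon=(N-2)/(2N-2)<1/2$. Put $p_{(a,b)}=x_a+y_b$, where $(x_a)$ and $(y_b)$ are regular $N$-gons.

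A line through an agent contains at most two of its neighbors, and the configuration is $\frac14$-certified for large $N$. Nevertheless, $v_{(a,b)}=x_a$ is a nontrivial motion of zero strain. Thus Theorem 2 needs $\varepsilon$ to be small, and the constant $7$ in Theorem 1 cannot be lowered below $2$.

### C. Case 3: Sparse Random Formations

For fixed $k$, a random $k$-regular graph has $k\varepsilon\le2\sqrt{k-1}+o(1)$ with probability tending to one [18]. If $k\ge200$, then $k-14\sqrt{k-1}>1$. Theorem 1 then gives rigidity simultaneously at all configurations with no three collinear agents. Assumption 1 holds once $k\ge(20D/\sigma)^2$.

To obtain certified configurations, draw the positions independently and uniformly from the unit ball. A neighbor with $|P_{ij}w|<\sigma$ lies within distance $2\sigma$ of $p_i+\mathbb Rw$. For a small $\sigma=\sigma(d)$, this has probability at most $1/6$.

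Given $p_i$, these cones are defined by one quadratic inequality, so they form a class of bounded VC dimension. By the Vapnik–Chervonenkis inequality [19], agent $i$ fails the test with probability at most $C_de^{-c_dk_i}$. Two conclusions follow.

- If the minimum degree is at least $C_d'\log n$, a random configuration is certified with probability tending to one.
- Every $k$-regular graph with $k\ge k_0(d)$ has certified configurations. This follows from the Lovász local lemma [20], since each failure event shares variables with at most $k^2$ others.

Finally, fix a certified configuration on a regular graph satisfying Assumption 1, and choose $n_l$ leaders uniformly at random. For $z\in\mathcal T$ with $\|z\|_q=1$, Lemma 3 shows that $\{|z|>h\}$ contains more than a third of the agents. These sets are complements of balls. By the same sampling inequality, they all contain a quarter of the leaders, with probability tending to one as $n_l\to\infty$. In that event,
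$$h\,(n_l/4n)^{1/q}\le\Lambda_q\le(n_l/n)^{1/q}.$$
Corollary 1 then shows that $\lambda_{\min}(\mathcal B_{ff})$ has exact order $kn_l/n$. After rescaling so that all edges have length at least $\ell$, these formations give arbitrarily large bounded-degree instances of Theorem 3 with a single set of gains, for any fixed ratio $n_l/n$.

## V. Conclusion

On sufficiently good expanders, bearing rigidity can be lost only when some agent is collinear with nearly all its neighbors. A local test with the optimal fraction one third certifies an $\ell_1$ and $\ell_2$ margin independent of the team size. With a fixed leader share and known bounds, this gives global exact tracking with size-independent gains.

The degree required by Assumption 1 and the constant $c_\sigma$ establish how the problem scales, but are too conservative for tuning. Improving them, and adding collision avoidance, remain open.

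## Appendix I: Proof of Lemma 2

Fix $\nu>0$. On positive definite $N\times N$ matrices, consider
$$\Phi(T)=\kappa\log\det T-\mathbb E\log(1+a_i^TTa_i)-\nu\operatorname{tr}T.$$
This is at most $\sum_s(\kappa\log t_s-\nu t_s)$, where the $t_s$ are the eigenvalues of $T$. That sum tends to $-\infty$ if any eigenvalue tends to $0$ or $\infty$. Hence $\Phi$ has a maximizer $T$, at which
$$\kappa T^{-1}=\mathbb E\,\omega_ia_ia_i^T+\nu I,\qquad\omega_i=(1+a_i^TTa_i)^{-1}.$$
Put $b_i=\sqrt{\omega_i}\,T^{1/2}a_i$. Then
$$|b_i|^2=1-\omega_i\le1,\qquad\Sigma:=\mathbb E\,b_ib_i^T=\kappa I-\nu T.\tag{18}$$
Taking traces gives $\mathbb E(1-\omega)\le\kappa N$.

Fix $Q=Q_l$, and put
$$X=T^{-1/2}QT^{-1/2},\qquad A_{ij}=(b_i^TXb_j)^2=\omega_i\omega_j(a_i^TQa_j)^2.$$
Write $X=X_0^{1/2}OX_0^{1/2}$, where $X_0=(X^2)^{1/2}$ and $O$ is symmetric and orthogonal. Let $f_i=X_0^{1/2}b_ib_i^TX_0^{1/2}$. In the Frobenius inner product,
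$$A_{ij}=\langle f_i,Of_jO\rangle,\qquad\|f_i\|_F=b_i^TX_0b_i\le|Xb_i|.$$
Lemma 1(i) therefore gives
$$\mathbb E_{\mathcal E}A\ge\mathbb E_\times A-\varepsilon\operatorname{tr}(X\Sigma X).$$
By (18),
$$\kappa\operatorname{tr}(X\Sigma X)=\operatorname{tr}(X\Sigma X\Sigma)+\nu\operatorname{tr}(X\Sigma XT)=\mathbb E_\times A+\nu\,\mathbb E\,\omega_i|Qa_i|^2.$$
Consequently,
$$\mathbb E_{\mathcal E}A\ge(1-\varepsilon/\kappa)\mathbb E_\times A-\nu\,\mathbb E|Qa_i|^2.$$
The weights do not depend on $l$. Sum over $l$, and let $\nu\to0$ along a sequence on which $\omega\in[0,1]^n$ converges. ∎

## Appendix II: Proof of Lemma 3

Write $S=S_q(v)$, $A_s=\{|v|>s\}$, and $\phi(s)=\pi(A_s)$. Let $r_i=k_i^{-1}\sum_{j\in\mathcal N_i}r_{ij}$. Jensen's inequality gives $\|r\|_1\le\|r\|_q\le S$. Suppose, for a contradiction, that $\phi(h)\le1/3$.

Let $s\ge h$, and consider an agent with $|v_i|>2s/\sigma$ and $r_i\le\sigma s/2$. By the test, at least a fraction $1/3+\sigma$ of its neighbors have $|P_{ij}v_i|>2s$. At most a fraction $\sigma/2$ have $r_{ij}>s$. Since $|v_j|\ge|P_{ij}v_i|-r_{ij}$, it follows that $(W\mathbf 1_{A_s})_i\ge1/3+\sigma/2$. Lemma 1(iii) yields
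$$\phi(2s/\sigma)\le\pi\{r>\sigma s/2\}+\frac{\varepsilon^2\phi(s)(1-\phi(s))}{(1/3+\sigma/2-\phi(s))^2}.\tag{19}$$

At $s_0=h+32S/\sigma$, the right side is at most $1/16+\varepsilon^2/\sigma^2\le1/12$. Thus $\phi(s)\le1/12$ for $s\ge s_1=2s_0/\sigma$. For these $s$, the last term of (19) is at most $16\varepsilon^2\phi(s)\le(\sigma/6)^q\phi(s)$.

Multiply (19) by $qs^{q-1}$ and integrate over $s\ge s_1$. Using $\phi\le1$ for smaller $s$, we obtain
$$(\sigma/2)^q\|v\|_q^q\le s_1^q+(2S/\sigma)^q+(\sigma/6)^q\|v\|_q^q.$$
Taking $q$th roots, which is subadditive, and rearranging gives
$$\|v\|_q\le\frac3\sigma\Big(s_1+\frac{2S}\sigma\Big)\le\frac{6h}{\sigma^2}+\frac{194S}{\sigma^3}\le0.6+0.388<1.$$
This contradicts $\|v\|_q\ge1$. ∎
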